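# Scanning heteroscedastic data: the detection boundary and the price of unknown variances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of a mean shift $\mu$ on an unknown interval $I$ when the $n$ errors are independent and symmetric but otherwise unknown. We construct a scan that has level $\alpha$ in finite samples for all such errors. We give a finite sample power guarantee when the errors on $I$ are normal scale mixtures, with no restriction on the variances. The relevant quantity is $K_I$, defined as $|I|$ times the Jensen–Shannon divergence between the shifts by $\pm\mu$ of the average error density on $I$.

For $|I|\le n^p$, $p<1$, the scan attains the boundary $K_I=\log(n/|I|)$ up to a constant factor. It attains the exact constant if $|I|=n^{o(1)}$, or if the errors on $I$ are normal and their variances differ by factors of at most $n^{o(1)}$. A matching lower bound holds separately for each average density, for tests that are valid for all symmetric errors. For weak signals the boundary is given by the Fisher information of the average density, and it can lie arbitrarily far below the best threshold known so far.

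The subpolynomial restriction cannot be dropped. For every $p\in(0,1)$ there are normal signals with $|I|\le n^p$ and only two variances for which no test attains the exact constant. The guarantees extend to an unknown baseline if the errors are unimodal and the data away from $I$ carry enough information about the baseline.

## 1 Introduction

Suppose that we observe
$$Y_i=\mu\,\mathbf 1(i\in I)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where the interval $I\subset(0,n]$ is unknown. The errors are independent and symmetric about zero, and their distributions are unknown and may change with $i$. We wish to test $H_0:\mu=0$ against $\mu>0$, with level $\alpha$ for all such errors.

For standard normal errors the detection boundary is $|I|\mu^2/2=\log(n/|I|)$, see Dümbgen and Spokoiny (2001) and Chan and Walther (2013). Walther and Perry (2022) attain it with a weighted Bonferroni scan and explain why the constant matters: it is the exponent of the effective number of tests. They also propose a self-normalized scan for heteroscedastic data with an unknown baseline. Walther (2022) shows that this scan has asymptotic power 1 if
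$$|I|\mu^2\ \ge\ (2+\epsilon)\,\sigma_I^2R_I\log\frac{n}{|I|}, \tag{2}$$
where $\sigma_I^2$ is the average variance on $I$ and $R_I\ge1$ accounts for the baseline. That result assumes log-concave errors, $|I|\ge\log^2n$ and a growth condition on the variances. It leaves open whether (2) is optimal.

Other work concerns different models. Enikeeva et al. (2018) find detection boundaries when the variance is constant on $I$ and on its complement. Pein et al. (2017) let it change only where the mean changes. Köhne and Mies (2025) obtain asymptotic critical values for multiscale statistics in non-Gaussian noise.

Arbitrary variances have been studied more closely in the estimation of a common mean, starting with Chierichetti et al. (2014). Compton and Valiant (2025) and Han et al. (2026) show that benchmarks based on the average of the error densities can be attained up to logarithmic factors. In a scan problem the whole question lies within one such factor, so these results do not locate the boundary.

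We show that (2) is not optimal and determine what replaces it. The heuristic is as follows. Given the magnitudes $|Y_i|$, the signs are fair coin tosses under $H_0$. Under the alternative the signs on $I$ have a bias that depends on the magnitude. A test that knew this bias would collect a certain amount $K_I$ of log likelihood, which has to exceed $\log(n/|I|)$. To keep the exact constant, we must learn the bias within each window at a cost of $o(\log n)$. But the variances may occupy about $\log|I|$ dyadic scales, so even a constant cost per scale is too much when $|I|=n^p$.

It turns out that scales much larger than $\mu$ and scales much smaller than $\mu$ behave differently. On the large scales the magnitudes reveal the bias more accurately than the signs do. Since we condition on the magnitudes, these scales can be learned for free. On the small scales this fails, and we prove that they carry a price which no test avoids.

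Section 2 defines $K_I$ and gives the lower bound. Section 3 constructs the scan. Section 4 contains the main results on its power and on the price of adaptation. Section 5 treats an unknown baseline, and Section 6 discusses other settings and the limits of the results. All proofs are in the Appendix.

## 2 The information in a window

Let $\mathcal S$ be the class of positive symmetric densities $f$ for which $v\mapsto\log f(\sqrt v)$ is convex on $(0,\infty)$, with $f(0):=f(0+)\le\infty$. These are the strongly super-Gaussian densities of Palmer et al. (2006). They decrease on $(0,\infty)$. Mixtures of log-convex functions are log-convex, so $\mathcal S$ contains every normal scale mixture, including the Laplace, logistic, $t$ and Cauchy densities. It does not contain light-tailed densities such as the uniform.

For $|s|\le1$ and $a,b\ge0$ define
$$\kappa(s)=\tfrac12(1+s)\log(1+s)+\tfrac12(1-s)\log(1-s),\qquad \Psi(a,b)=(a+b)\,\kappa\Big(\frac{a-b}{a+b}\Big).$$
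If the errors on a set $J$ have densities $f_i\in\mathcal S$, write $F_J=\sum_{i\in J}f_i$ and $\bar f_J=F_J/|J|$. The *information* in $J$ is
$$K_J=K_J(\mu)=\int_0^\infty\Psi\big(F_J(y-\mu),F_J(y+\mu)\big)\,dy .$$
This is $|J|$ times the Jensen–Shannon divergence between $\bar f_J(\cdot-\mu)$ and $\bar f_J(\cdot+\mu)$, so $K_J\le|J|\log2$. For a fixed distribution, the same divergence appears in the Bahadur theory of tests of symmetry, see Nikitin (1995).

The number of relevant scales below $\mu$ will be measured by
$$\Delta_J=\min\Big\{\log|J|,\ \log^+\frac{\mu\,\Psi(F_J(0),F_J(2\mu))}{K_J}\Big\}.$$
Let $\mathcal I(f)=\int f'^2/f$ denote the Fisher information.

**Proposition 1.** *Suppose each $f_i$, $i\in J$, is a normal scale mixture with scales at least $\sigma_0>0$. Then*

*(a) $\Delta_J\le\log^+(\mu/\sigma_0)+C$ for a universal constant $C$;*

*(b) $K_J=(1+o(1))\,\frac12|J|\mu^2\,\mathcal I(\bar f_J)$ as $\mu/\sigma_0\to0$, uniformly in $J$ and the $f_i$.*

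The first theorem shows that $K_I$ must reach $\log(n/|I|)$, whatever the average density on $I$ is.

**Theorem 1.** *Let $N=\lfloor n/k\rfloor$, and draw $I$ uniformly from the blocks $((j-1)k,jk]$, $j\le N$. Let the errors on $I$ be i.i.d. with density $f\in\mathcal S$, and write $K=K_I(\mu)$.*

*(a) Let the errors outside $I$ have the symmetric density $f^*=\frac12f(\cdot-\mu)+\frac12f(\cdot+\mu)$. If $x:=\log N-K>0$, then every test with level $\alpha$ under $H_0$ has power at most $\alpha+e^{-x/4}+8K/x^2$.*

*(b) Let $f=f_n$ be a normal scale mixture with scales at least $\sigma_0$, where $\mu/\sigma_0\to0$, and let the errors outside $I$ also have density $f$. If $N\to\infty$ and $K\le(1-\epsilon)\log N$ for a fixed $\epsilon>0$, then every test with level $\alpha$ for i.i.d. errors from $f$ has power at most $\alpha+o(1)$.*

In both parts the test may know $f$, $\mu$ and $k$. For a given list of variances, the theorem applies to normal errors whose variances are drawn at random from that list. Part (b) shows that for weak signals the bound is not caused by the size of the null hypothesis.

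## 3 A scan that learns from the magnitudes

### 3.1 The local statistic

Fix a window $J$, a trial amplitude $\nu>0$, and integers $m\ge10$ and $\ell\ge1$. Put
$$\eta=1/m,\qquad q=1+\eta,\qquad x_j=\nu q^j,\qquad \delta=x_{-\ell}.$$
We partition $(0,\infty)$ into bins that grow geometrically with their distance from $\nu$:

- the central bin $(\nu-\delta,\nu+\delta]$;
- the left bins $(\nu-x_{j+1},\nu-x_j]$ for $-\ell\le j\le-1$;
- the right bins $B_j=(\nu+x_j,\nu+x_{j+1}]$ for $j\ge-\ell$.

The bins $B_j$ with $j\ge m^2$ are called *outer*. The other $2\ell+m^2+1$ bins are called *inner*.

For a bin $B$, let $N_B$ be the number of $i\in J$ with $|Y_i|\in B$, and let $S_B$ be the sum of their signs. Let $D_B$ be the number of these magnitudes in the left half of $B$ minus the number in the right half. The local statistic is
$$T_J(m,\ell,\nu)=\sum_{B\text{ inner}}N_B\,\kappa\Big(\frac{S_B^+}{N_B}\Big)+\sum_{B\text{ outer}}\Big(\hat s_BS_B-\tfrac12N_B\hat s_B^2\Big),\qquad \hat s_B=\frac{4\nu}{|B|}\,\frac{D_B^+}{N_B},$$
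where empty bins contribute zero.

An inner bin contributes its binomial log likelihood ratio. In an outer bin the bias of the signs is about $\mu|F_J'|/F_J$, and $\hat s_B$ estimates it from the magnitudes alone. Estimating a score function goes back to adaptive estimation (Stone, 1975). Conditioning on the magnitudes was used for multiscale testing by Rohde (2008).

### 3.2 The critical values

We combine these statistics with a weighted Bonferroni bound in the manner of Walther and Perry (2022). Let $d_J$ be the largest power of 2 that divides both endpoints of $J$, and define
$$g_J=|J|/d_J,\qquad L_J=\log\frac{en}{|J|}+3\log g_J .$$
Thus windows on a coarse grid pay about $\log(n/|J|)$, and no window pays more than $\log(en)+2\log|J|$.

Let $\rho_J$ be the smallest nonzero $|Y_i|$, $i\in J$; a window without one is skipped. Put $\gamma=\eta q^{-\ell}$. We say that *$J$ rejects* if for some $m\ge10$, $\ell\ge1$ and $\nu\in e^{\gamma\mathbb Z}$,
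$$(1-\eta)\,T_J(m,\ell,\nu)>L_J+\log\frac{L_J^2}{\alpha}+(2\ell+m^2+1)\log m+\log\frac{m^2\ell^2}{\gamma}+2\log\Big(2+\Big|\log\frac{\nu}{\rho_J}\Big|\Big). \tag{3}$$
The *adaptive sign scan* rejects $H_0$ if some window rejects. It has no tuning parameter and needs no simulation. Since $T_J\le|J|$, only finitely many triples $(m,\ell,\nu)$ have to be examined.

## 4 Performance of the scan

**Theorem 2.** *(a) The adaptive sign scan has level at most $\alpha$ under $H_0$, for every $n$.*

*(b) For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. Let $J\subset I$ be a window whose errors have densities in $\mathcal S$. If*
$$K_J\ \ge\ (1+\epsilon)\Big(L_J+\log\frac1\alpha\Big)+C_\epsilon\big(\Delta_J+\log\log(3|J|)\big), \tag{4}$$
*then $J$ rejects with probability at least $1-C_\epsilon K_J^{-1/2}$.*

Part (b) assumes nothing about the observations outside $J$. It requires no moments, no minimal length, and no bound on the size or the ratios of the variances. Together with Theorem 1 it gives the detection boundary.

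**Corollary 1.** *Fix $\alpha$, $\epsilon>0$ and $p<1$. Let $|I|\le n^p$, and let the errors on $I$ have densities in $\mathcal S$, which may depend on $n$. The scan has asymptotic power 1 if*
$$K_I\ \ge\ (1+\epsilon)\log\frac n{|I|}$$
*and one of the following conditions holds:*

*(a) $|I|=n^{o(1)}$;*

*(b) the errors on $I$ are normal with $\max_I\sigma_i/\min_I\sigma_i=n^{o(1)}$;*

*(c) the errors on $I$ are identically distributed and $\Delta_I=o(\log n)$.*

*Without these conditions, the scan has asymptotic power 1 if $K_I\ge C\log n$, where $C$ is universal.*

In (a) and (b) the variances may appear in any order. By Proposition 1, case (c) includes variances drawn from an arbitrary unknown distribution whose scales are at least $\mu n^{-o(1)}$.

For weak signals, in the sense of Proposition 1(b), the boundary becomes
$$|I|\mu^2\,\mathcal I(\bar f_I)=2\log\frac n{|I|}.$$
By Theorem 1(b), this is also the boundary for a test that knows the distribution from which the variances are drawn.

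We can now compare with (2). For normal errors the Cramér–Rao inequality gives $\mathcal I(\bar f_I)\ge1/\sigma_I^2$, with equality only if all variances on $I$ agree. If half of the standard deviations equal 1 and half equal a large number $s$, then $\mathcal I(\bar f_I)$ is close to $1/2$, while $1/\sigma_I^2$ is about $2/s^2$. So (2) can miss the boundary by an arbitrarily large factor.

It is natural to suspect that the term $\Delta_J$ in (4) is an artifact of the proof. The next theorem shows that it is not.

**Theorem 3.** *Let $p\in(0,1)$, and let $k$ be the largest power of 2 not exceeding $n^p$. For large $n$ there is a family of signals (1) with normal errors such that*

- *$I$ is one of the blocks $((j-1)k,jk]$;*
- *$\sigma_i\in\{k^{-3/4},1\}$ on $I$, and $\sigma_i=1$ outside $I$;*
- *$K_I\ge\log(n/k)+\frac1{30}\log k$;*

*and every test with level $\alpha$ for standard normal noise has power at most $\alpha+o(1)$ against some member of the family.*

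These blocks have $L_I=\log(en/k)$. Hence no test satisfies (4) for small $\epsilon$ with $\Delta_J$ replaced by $o(\log|J|)$. Likewise, $n^{o(1)}$ in Corollary 1(a) and (b) cannot be replaced by any fixed power of $n$.

The explanation is that the precise observations form a narrow cluster at height $\mu$, hidden among many imprecise ones. The cluster is informative if $\mu$ is known, but finding it requires a second scan, over amplitudes. This has no counterpart for homoscedastic normal errors, where the best test for a given window does not depend on $\mu$.

## 5 An unknown baseline

Now let $Y_i=\beta+\mu\mathbf 1(i\in I)+\varepsilon_i$ with $\beta$ unknown, and assume that the errors have symmetric unimodal densities. An upper confidence bound for $\beta$ then suffices, because centering at too high a value can only bias the signs downwards.

Let $Q_1$ and $Q_2$ consist of the first and the last $\lfloor n/4\rfloor$ indices. For either set $Q$, write $N_Q(A)=\#\{i\in Q:Y_i\in A\}$. Put $z=\sqrt{\log(8n^3/\alpha)}+\sqrt2$ and
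$$\hat\beta_Q=\sup\Big\{c:\ \sqrt{N_Q(c-A)}-\sqrt{N_Q(c+A)}\le2z\ \text{ for all intervals }A\subset(0,\infty)\Big\}.$$
This comparison of reflected intervals is due to Compton and Valiant (2025).

We use only windows with $|J|\le n/4$. A window is assigned $Q=Q_2$ if its midpoint is at most $n/2$, and $Q=Q_1$ otherwise. We apply (3) to the $Y_i-\hat\beta_Q$, with $\alpha/2$ in place of $\alpha$. The window does not reject if $\hat\beta_Q$ is infinite.

**Theorem 4.** *This test has level at most $\alpha$ for every $\beta$ and all independent errors with symmetric unimodal densities. Suppose that all errors have densities in $\mathcal S$ and that $|I|\le n/4$. Then Theorem 2(b) continues to hold, with a larger $C_\epsilon$, provided that*
$$\min\big(K_{Q_1}(\mu),K_{Q_2}(\mu)\big)\ \ge\ C_\epsilon\log^2(n/\alpha).$$

If all errors are i.i.d. and $|I|\le n^p$, then $K_Q$ is of order $(n/|I|)K_I$, so the condition holds with much room to spare. For weak signals the resulting boundary is optimal by Theorem 1(b). For strong signals we do not claim this, since the density $f^*$ in Theorem 1(a) need not be unimodal.

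Without unimodality one can use the centering of Walther and Perry (2022). Split $Q$ into $|J|$ groups and subtract one group average from each $Y_i$, $i\in J$. Under the null hypothesis the differences are independent and symmetric about zero, so the level is preserved. For normal errors the differences are again normal, and Theorem 2(b) applies with their variances.

## 6 Other settings

The proof of Theorem 2 uses the geometry of intervals only through $L_J\ge1$ and $\sum_Je^{-L_J}L_J^{-2}\le2$. The theorem therefore holds for any family of index sets with such penalties, for example rectangles in a grid. The level is also preserved if the magnitudes are dependent, as long as the signs are conditionally independent and fair.

The results have three limits. First, Theorem 1 concerns the average density on $I$. If the variances follow a learnable pattern in $i$, a test that exploits the pattern can do better. Second, Theorems 2 and 3 determine the worst-case price of the small scales only up to a constant factor. Third, the constants in our proof are large, and we make no claim about performance at moderate sample sizes. Running the scan together with the self-normalized scan, each at level $\alpha/2$, retains the guarantees of both.

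# Appendix

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are universal unless they carry a subscript.

## A Preliminaries and proof of Proposition 1

We have $\kappa(s)=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}$ and $1-\sqrt{1-s^2}=\sum_{j\ge1}\binom{2j}{j}4^{-j}\frac{s^{2j}}{2j-1}$. Comparing coefficients gives, for $a\ge b\geq 0$,
$$\tfrac12(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{2(a+b)}\le\Psi(a,b)\le(\sqrt a-\sqrt b)^2\le\frac{(a-b)^2}{a+b}\le a-b. \tag{5}$$
The function $\Psi$ is convex and homogeneous, hence subadditive. On $\{a\ge b\}$ it increases in $a$, decreases in $b$, and satisfies
$$\Psi(a,b)=\sup_{0\le t<1}\big[a\log(1+t)+b\log(1-t)\big]. \tag{6}$$
Also $\Psi(a,b)=(a+b)\psi(r)$, where $r=\frac12\log(a/b)$ and $\psi(r)=\kappa(\tanh r)$. Since $\psi'(r)=r/\cosh^2r$, the function $\psi$ increases on $[0,\infty)$ and $\psi(tr)\ge t^2\psi(r)$ for $0\le t\le1$.

Fix $J$, drop it from the notation, and put $k=|J|$. For $y>0$ write
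$$a(y)=F(y-\mu),\qquad b(y)=F(y+\mu),\qquad \iota(y)=\Psi(a(y),b(y)),\qquad r(y)=\tfrac12\log\frac{a(y)}{b(y)}.$$
Then $a\ge b$ and $K=\int_0^\infty\iota$. For $x>0$ define, using right derivatives,
$$\lambda(x)=-\frac{F'(x)}{xF(x)},\qquad u(x)=\lambda(x)^2F(x),$$
so that $x^2u=F'^2/F$. Since $F(\sqrt v)$ is log-convex, $\lambda$ is nonincreasing. It is positive because $F$ is integrable. Hence $F$ and $u$ are nonincreasing, and $F(x)\le k/(2x)$. Moreover,
$$r(y)=\frac12\int_{|y-\mu|}^{y+\mu}x\lambda(x)\,dx=\mu y\cdot\big(\text{average of }\lambda(\sqrt v)\text{ over }(y-\mu)^2\le v\le(y+\mu)^2\big). \tag{7}$$

**Lemma 1.**

*(i) On $(0,\mu)$, the functions $a$ and $\iota$ are nondecreasing and $b$ is nonincreasing. On $(\mu,\infty)$, the functions $a+b$, $r(y)/y$ and $\iota(y)/y^2$ are nonincreasing.*

*(ii) $K(t\mu)\ge t^5K(\mu)$ for $t\le1$, and $K(t\mu)\ge K(\mu)/2$ for $t\ge1$.*

*(iii) $\int_{(k+1)\mu}^\infty\iota\le1$.*

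*(iv) For $y>\mu$, $\ \frac12\mu^2y^2u(y+\mu)\le\iota(y)\le\frac\mu2\int_{y-\mu}^{y+\mu}F'^2/F$.*

*Proof.* (i) This follows from (7) and the properties of $\Psi$ and $\psi$.

(ii) We have $K(t\mu)=t\int_0^\infty\Psi\big(F(t(y-\mu)),F(t(y+\mu))\big)dy$. For $t\le1$ the two arguments are at least $a(y)$ and $b(y)$. By (7), half their log ratio is at least $t^2r(y)$. This gives the factor $t\cdot t^4$. For $t\ge1$, note that $\int_0^\infty(\sqrt a-\sqrt b)^2=k-\int_{\mathbb R}\sqrt{F(y-\mu)F(y+\mu)}\,dy$. This is nondecreasing in $\mu$, as one sees by writing $\sqrt F$ as a mixture of indicators of symmetric intervals. Now use (5).

(iii) By (5) the integral is at most $\int_{k\mu}^{(k+2)\mu}F\le2\mu F(k\mu)\le1$.

(iv) We have $\sqrt{a(y)}-\sqrt{b(y)}=\frac12\int_{y-\mu}^{y+\mu}x\sqrt{u(x)}\,dx$. Apply (5), using the monotonicity of $u$ for the lower bound and Cauchy–Schwarz for the upper bound. $\square$

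**Proof of Proposition 1.** (a) Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and put $w=\min(\mu,\sigma_0)/2$. For $0\le x\le w$ and $\sigma\ge\sigma_0$,
$$\phi_\sigma(x)-\phi_\sigma(2\mu+x)\ge\phi_\sigma(0)\,e^{-1/8}\big(1-e^{-(15/16)2\mu^2/\sigma^2}\big)\ge c\big(\phi_\sigma(0)-\phi_\sigma(2\mu)\big).$$
Mixing over $\sigma$ and using (5) gives $\iota(\mu+x)\ge c\,\iota(\mu)$. Hence $K\ge cw\,\iota(\mu)$, which proves (a).

(b) Here $F$ is smooth at 0, so the upper bound in Lemma 1(iv) holds for all $y>0$. Integrating it gives
$$K\le\tfrac12k\mu^2\mathcal I(\bar f)=\mu^2\int_0^\infty x^2u. \tag{8}$$
Next, $\lambda F$ is a mixture of the functions $\sigma^{-2}\phi_\sigma$. Therefore $\lambda\le\sigma_0^{-2}$ and $u(\sigma_0)\ge u(0)/e$, so
$$\sigma_0^3u(0)\le C\int_0^\infty x^2u. \tag{9}$$
By (7) and $\psi(r)\ge\frac12\tanh^2r$,
$$K\ge\int_\mu^\infty F(x)\tanh^2\big(\mu(x-\mu)\lambda(x)\big)\,dx .$$
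Put $\zeta=\mu/\sigma_0$. The integrand equals $(1+o(1))\mu^2x^2u(x)$ wherever $x\ge\sigma_0\sqrt\zeta$ and $\mu x\lambda(x)\le\sqrt\zeta$.

By (9), the set $x<\sigma_0\sqrt\zeta$ carries a fraction $O(\zeta^{3/2})$ of $\int x^2u$. If $\mu x\lambda(x)>\sqrt\zeta$, then $x^2\lambda(x)>1/\zeta$. In that case $F(x/2)\ge e^{3/(8\zeta)}F(x)$, and hence $u(x)\le e^{-3/(8\zeta)}u(x/2)$. So this set carries a fraction of at most $8e^{-3/(8\zeta)}$. $\square$

## B Proof of Theorem 1

We use the truncated second moment method. Let $P_0$ be an i.i.d. null distribution, and let $\Lambda_j$ be the likelihood ratio of the alternative on block $j$. Suppose that under this alternative $\log\Lambda_j$ has mean at most $M$ and variance at most $2M$, where $x=\log N-M>0$.

Put $t=e^{M+x/2}$ and $W=N^{-1}\sum_j\Lambda_j\mathbf 1(\Lambda_j\le t)$. The summands are independent under $P_0$, so $E_0W\le1$ and $\operatorname{Var}_0W\le t/N=e^{-x/2}$. By Chebyshev's inequality, a test $\varphi$ with $E_0\varphi\le\alpha$ has average power at most
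$$E_0(\varphi W)+8M/x^2\ \le\ \alpha+e^{-x/4}+8M/x^2. \tag{10}$$

(a) Let $P_0$ have marginal density $f^*$; it belongs to $H_0$. With $s=(a-b)/(a+b)$ we have $\log\Lambda_j=\sum_i\log\big(1+s(|Y_i|)\operatorname{sign}Y_i\big)$, which has mean $K$. Since $v\log^2v\le(v-1)^2$ for $v>0$, its variance is at most $\int(a+b)s^2\le2K$. Apply (10) with $M=K$.

(b) Let $P_0$ have marginal density $f$, and define $\lambda$ and $u$ from $f$. Each summand of $\log\Lambda_j$ has the form $h(X)=\log[f(X)/f(X+\mu)]$ with $X\sim f$. Set
$$H=\int h(x)^2\max\big(f(x),f(x+\mu)\big)\,dx.$$
Then $Eh^2\le H$ and $Eh=E(h+e^{-h}-1)\le H/2$.

Let $v$ be the distance of $[x,x+\mu]$ from 0. Then $|h(x)|\le\mu(v+\mu)\lambda(v)$, and the maximum in $H$ is at most $f(v)$. With (9) we obtain
$$H\le\mu^2\Big[2\int_0^\infty(v+\mu)^2u(v)\,dv+\mu^3u(0)\Big]=\big(1+O(\mu/\sigma_0)\big)\mu^2\mathcal I(f).$$
By Proposition 1(b), we may apply (10) with $M=(1+o(1))K$. $\square$

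## C Proof of Theorem 2

### The level

Condition on the magnitudes in $J$. For later use we assume only that the signs are then independent with nonpositive means.

Chernoff's bound gives $P\big(N_B\kappa(S_B^+/N_B)\ge x\big)\le e^{-x}$ for $x>0$. So the moment generating function of an inner term at $1-\eta$ is at most $1/\eta=m$. In an outer bin, $\hat s_B\ge0$ is fixed by the conditioning. So $E\exp(\hat s_BS_B-N_B\hat s_B^2/2)\le1$, and by Jensen's inequality this remains true with the exponent multiplied by $1-\eta$.

The bins are conditionally independent, and therefore $E\,e^{(1-\eta)T_J}\le m^{2\ell+m^2+1}$. By Markov's inequality, (3) has conditional probability at most
$$\alpha\cdot\frac{e^{-L_J}}{L_J^2}\cdot\frac1{m^2}\cdot\frac1{\ell^2}\cdot\frac{\gamma}{(2+|\log(\nu/\rho_J)|)^2}.$$
The last three factors sum to at most $1/9$, $2$ and $2$ over $m$, $\ell$ and $\nu$ respectively.

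At most $n/d$ windows have $(d_J,g_J)=(d,g)$. Each of them has $e^{-L_J}=d/(eng^2)$ and $L_J\ge\log(en/d)$. Hence
$$\sum_J\frac{e^{-L_J}}{L_J^2}\le\frac1e\sum_{g\ge1}g^{-2}\sum_{j\ge0}(1+j\log2)^{-2}<2 .$$
This proves (a).

### The power

The integer $m$ will be chosen at the end, depending only on $\epsilon$. Let $\ell$ be the smallest integer with $q^{-\ell}\le\eta e^{-\Delta}$, so that $\ell\le C_m(1+\Delta)$. Choose $\nu\in e^{\gamma\mathbb Z}$ with $\nu e^{-\gamma}<\mu\le\nu$. Then $0\le\nu-\mu\le\eta\delta$.

For a bin $B$ write $a_B=\int_Ba$ and $b_B=\int_Bb$. These are the expected numbers of positive and of negative observations with magnitude in $B$. Put $\Psi_B=\Psi(a_B,b_B)$. By subadditivity, $\Psi_B\le\int_B\iota$. Let $y_j=\nu+x_j$. The first step shows that binning loses little information.

**Lemma 2.** *Let $q^{-\ell}\le\eta e^{-\Delta}$ and $0\le\nu-\mu\le\eta\delta$. For every integer $h\ge0$,*
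$$\sum_{B\subset(0,y_h]}\Psi_B\ \ge\ \int_0^{y_{h+1}}\iota\ -\ C\eta K-1 .$$

*Proof.* The left bins lie in $(0,\mu)$ and the right bins in $(\mu,\infty)$. For a noncentral bin $B$, let $y'$ be its endpoint farther from $\nu$. Let $B'$ be the adjacent bin beyond $y'$, if there is one, so that $|B'|=q|B|$.

For a left bin, Lemma 1(i) gives $\Psi_B\ge|B|\,\iota(y')\ge q^{-1}\int_{B'}\iota$.

For a right bin, the ratio of the endpoints is at most $q$. Lemma 1(i) gives $a_B+b_B\ge|B|(a+b)(y')$ and $\frac12\log(a_B/b_B)\ge r(y')/q$. It also gives $\iota\le q^2\iota(y')$ on $B'$. Hence
$$\Psi_B\ge q^{-2}|B|\,\iota(y')\ge q^{-5}\int_{B'}\iota .$$

The bins $B'$ cover $(0,y_{h+1}]$ except for $E=(\nu-q\delta,\nu+q\delta]$. It remains to account for $\int_E\iota$.

Suppose first that $\Delta=\log^+(\mu\iota(\mu)/K)$. By Lemma 1(i), $\iota\le2\iota(\mu)$ on $E$. So $\int_E\iota\le C\delta\iota(\mu)\le C\eta K$.

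Otherwise $\Delta=\log k$, so $\delta\le\eta\nu/k$. For the central bin $B$ we then have $b_B\le2\delta F(\mu)\le2\eta$. Taking $t=1-\eta$ in (6) gives $\Psi_B\ge(1-\eta)a_B\log2-1$. The bin $B$ contains the interval with center $\mu$ and radius $(1-\eta)\delta$, up to an endpoint. The set $E$ lies in the interval with center $\mu$ and radius $(1+2\eta)\delta$. Since $F$ is symmetric and unimodal,
$$\int_E\iota\le\log2\int_Ea\le\frac{1+2\eta}{1-\eta}\,a_B\log2 .$$
So $\Psi_B\ge(1-C\eta)\int_E\iota-1$. $\square$

From now on $h=m^2$, so that $q^h\ge2^m$.

**The inner bins.** Let $s_B=(a_B-b_B)/(a_B+b_B)$. By (6), the inner part of $T_J$ is at least
$$W_1=\sum_{B\text{ inner}}\ \sum_{i:|Y_i|\in B}\log\big(1+(1-\eta)s_B\operatorname{sign}Y_i\big).$$
This is a sum over $i$ of independent terms. A term in bin $B$ is at most $ms_B$ in absolute value. By concavity and (5),
$$EW_1\ge(1-\eta)\sum_{B\text{ inner}}\Psi_B,\qquad \operatorname{Var}W_1\le m^2\sum_{B\text{ inner}}(a_B+b_B)s_B^2\le2m^2K. \tag{11}$$

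**The outer bins: expected values.** For $j\ge h$, write $N_j,S_j,D_j,\hat s_j$ for the quantities belonging to $B_j$. Let $n_j=EN_j$, $e_j=ES_j$ and $d_j=ED_j$. We have $e_j\ge0$, and $d_j\ge0$ because $a+b$ decreases on $B_j$. Define
$$\omega_j=\frac{4\nu}{|B_j|}=4mq^{-j},\qquad t_j=\omega_j\frac{d_j}{n_j},\qquad G_j=t_je_j-\tfrac12n_jt_j^2 .$$
Then $\sum_{j\ge h}\omega_j\le4m(m+1)2^{-m}\le1$, and $0\le t_j\le1$.

Put $\tau=1+2\eta$ and $B_j^+=[y_j-\mu,y_{j+1}+\mu]$. Since $\mu/y_j\le2^{-m}$, we have $B_j^+\subset[x/\tau,\tau x]$ for every $x\in B_j$. Define
$$V=\mu^2\int_{2\mu}^\infty x^2u,\qquad V_j=\mu^2\int_{B_j}x^2u,\qquad \bar V_j=\mu^2\int_{B_j}x^2u(x/\tau)\,dx\ \ge V_j .$$
Integrating the two bounds in Lemma 1(iv), and using $|B_h|\ge\mu$, gives
$$V\le8K,\qquad \int_{y_{h+1}}^\infty\iota\le\sum_{j\ge h}V_j . \tag{12}$$
Next, $d_j\le\frac12|B_j|\int_{B_j}|(a+b)'|$. By Cauchy–Schwarz,
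$$n_jt_j^2\le4\nu^2\int_{B_j}\Big(\frac{a'^2}{a}+\frac{b'^2}{b}\Big)\le C\bar V_j,\qquad \sum_{j\ge h}\bar V_j\le\tau^3V\le CK. \tag{13}$$

Call $j$ *regular* if $u(y_{j+1}+\mu)\ge(1-\sqrt\eta)\,u(y_j-\mu)$. Both factors of $u=\lambda^2F$ are nonincreasing. So for regular $j$, the functions $\lambda$, $F$ and $|F'|=x\lambda F$ are constant on $B_j^+$ up to factors $1+O(\sqrt\eta)$. Evaluating $F$ and $F'$ at $y_j$, we have up to such factors
$$n_j\approx2|B_j|F,\qquad e_j\approx2\mu|B_j||F'|,\qquad d_j\approx\tfrac12|B_j|^2|F'|,\qquad t_j\approx\mu|F'|/F .$$
Therefore $G_j=(1+O(\sqrt\eta))V_j$ for regular $j$.

If $j$ is irregular, then $G_j\ge-C\bar V_j$ by (13). Moreover $u(x/\tau)-u(\tau x)\ge\sqrt\eta\,u(x/\tau)$ on $B_j$. Hence
$$\sqrt\eta\sum_{j\text{ irregular}}\bar V_j\le\mu^2\int_{y_h}^\infty x^2\big(u(x/\tau)-u(\tau x)\big)dx\le\tau^3\mu^2\int_{y_h/\tau}^{\tau y_h}x^2u+(\tau^3-\tau^{-3})V\le C\eta V .$$
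The last step uses the monotonicity of $u$:
$$\int_{y_h/\tau}^{\tau y_h}x^2u\le C\eta\,y_h^3\,u(y_h/\tau)\le C\eta\int_{y_h/2}^{y_h/\tau}x^2u.$$
Together with (12), these bounds give
$$\sum_{j\ge h}G_j\ \ge\ \int_{y_{h+1}}^\infty\iota-C\sqrt\eta\,K. \tag{14}$$

**The outer bins: fluctuations.** Write $\Gamma_j(t)=tS_j-N_jt^2/2$ and $W_2=\sum_{j\ge h}\Gamma_j(t_j)$. Then $W_2$ is a sum over $i$ of independent terms. By (13),
$$EW_2=\sum_{j\ge h} G_j,\qquad\operatorname{Var}W_2\le C\sum_{j\ge h} n_jt_j^2\le CK. \tag{15}$$

To replace $t_j$ by $\hat s_j$ we need the following bound. Let $X=\sum_i\xi(Y_i)$ with $|\xi(y)|\le2\cdot\mathbf 1(|y|\in B_j)$, and read $0/0$ as 0. Then
$$E\big(X^2/N_j\big)\le16+2(EX)^2/n_j. \tag{16}$$
Indeed, the event $N_j\ge n_j/2$ contributes at most $2EX^2/n_j\le8+2(EX)^2/n_j$. Its complement has probability at most $4/n_j$ by Chebyshev's inequality, and on it $X^2/N_j\le4N_j\le2n_j$.

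Since $d_j\ge0$, we have $|\hat s_j-t_j|\le\omega_j|D_j/N_j-d_j/n_j|$. Applying (16) to the centered variable $X=D_j-N_jd_j/n_j$ gives
$$E\,N_j(\hat s_j-t_j)^2\le16\,\omega_j^2 .$$
Now apply (16) to $X=S_j-N_jt_j$. Using (13) and $e_j^2/n_j\le2\Psi_{B_j}\le2K$, we get $E\,(S_j-N_jt_j)^2/N_j\le C(1+K)$. Finally,
$$\Gamma_j(\hat s_j)-\Gamma_j(t_j)=(\hat s_j-t_j)(S_j-N_jt_j)-\tfrac12N_j(\hat s_j-t_j)^2 .$$
Cauchy–Schwarz and $\sum\omega_j\le1$ yield
$$E\sum_{j\ge h}\big|\Gamma_j(\hat s_j)-\Gamma_j(t_j)\big|\le C\sqrt{1+K}. \tag{17}$$

**Conclusion.** We may assume that $K$ exceeds any constant depending on $\epsilon$, since otherwise the claim is empty for large $C_\epsilon$. Combine Lemma 2 with (11), (14), (15) and (17), and apply Markov's inequality. With probability at least $1-C_mK^{-1/2}$,
$$T_J(m,\ell,\nu)\ge(1-C\sqrt\eta)K-1. \tag{18}$$

It remains to locate $\rho_J$. Recall that $K\le k$. We have
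$$P(\rho_J\le\mu/k^2)\le2\mu k^{-2}F(\mu/2)\le2/k\le2/K.$$
By Lemma 1(iii) and $\iota\le a+b$, the expected number of magnitudes in $(0,(k+1)\mu]$ is at least $K-1$. Hence $P(\rho_J>(k+1)\mu)\le e^{1-K}$. Outside these two events, the right side of (3) is at most
$$L_J+\log\frac1\alpha+2\log K+C_m(1+\Delta)+2\log\log(3k), \tag{19}$$
where we used $L_J\le K$, which follows from (4).

Choose $m$ so large that $(1-\eta)(1-C\sqrt\eta)\ge(1+\epsilon)^{-1}+\epsilon/4$, with $C$ from (18). For large $K$, the term $\epsilon K/4$ exceeds $2\log K+C_m+1$. By (4) with $C_\epsilon$ large enough, $K/(1+\epsilon)$ covers the remaining terms of (19). So (3) holds. $\square$

## D Proof of Corollary 1

Write $k=|I|$. For $J=I$ we have $L_I\le\log(en)+2\log k$ and $\Delta_I\le\log k$. Theorem 2(b) then gives both (a) and the final assertion.

For (b) and (c) we may pass to subsequences and assume $k\ge n^{p'}$ for some $p'>0$. Put $R=\max_I\sigma_i/\min_I\sigma_i$ in case (b), and $R=1$ in case (c). Let $d$ be the largest power of 2 not exceeding $k/(R^2\log n)$. Let $J$ be the largest subinterval of $I$ whose endpoints are multiples of $d$. Then $|I\setminus J|\le2d$ and $g_J\le2R^2\log n$, so $L_J=(1+o(1))\log(n/k)$. It suffices to show that $K_J\ge(1-o(1))K_I$ and $\Delta_J=o(\log n)$.

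In case (c) this is immediate, because $K_J=(|J|/k)K_I$ and $\Delta_J\le\Delta_I$.

In case (b), subadditivity and (5) give
$$K_I\ge\frac1{2k}\Big(\sum_{i\in I}P(|\varepsilon_i|\le\mu)\Big)^2\ge ck\min\big(1,\mu^2/\max_I\sigma_i^2\big).$$
If $\mu\ge\max_I\sigma_i$, then $K_I\ge ck$ and the final assertion applies. Otherwise $\Delta_J\le\log R+C$ by Proposition 1(a). Subadditivity and (8) then give
$$K_I-K_J\le\sum_{i\in I\setminus J}K_{\{i\}}\le\frac{d\mu^2}{\min_I\sigma_i^2}\le\frac{CK_I}{\log n}.\qquad\square$$

## E Proof of Theorem 3

Put $L=\log(n/k)$, $\sigma=k^{-3/4}$ and $w=k^{-1/2}/\log k$. Define $\mu_0$ and $\vartheta$ by
$$k\mu_0^2/2=L-L^{2/3},\qquad k\vartheta^2/\sigma=\tfrac15\log k .$$
Draw the block $I$ uniformly, and draw $\mu$ uniformly from $[\mu_0,\mu_0+w]$. Independently for each $i\in I$, set $\sigma_i=\sigma$ with probability $\vartheta$, and $\sigma_i=1$ otherwise.

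Let $M$ be the number of small variances. Since $k\vartheta\ge k^{1/8}$ for large $k$, the event $|M/(k\vartheta)-1|\le1/\log k$ has probability tending to 1. The family in the theorem consists of the signals in this event.

**The information.** We have $F=(k-M)\phi+M\phi_\sigma$, and $M\phi_\sigma\le(M/\sigma)\phi=o(k)\,\phi$. Hence
$$a+b\le(1+o(1))\,k\,\big[\phi(y-\mu)+\phi(y+\mu)\big].$$
The two components of $F$ make nonnegative contributions to $a-b$, so $(a-b)^2$ is at least the sum of their squares. Use (5), together with $\mu\to0$ and $\mu/\sigma\to\infty$. Uniformly over the family,
$$K_I\ge(1-o(1))\Big[\frac{k\mu^2}{2}+\frac{M^2\int\phi_\sigma^2}{4k\phi(0)}\Big]=(1-o(1))\Big[L+\frac{\sqrt2}{40}\log k\Big].$$
This exceeds $L+\frac1{30}\log k$ for large $n$, because $L$ and $\log k$ have the same order.

**The lower bound.** Given $\mu$, the observations on $I$ are i.i.d. with density $(1-\vartheta)\phi(\cdot-\mu)+\vartheta\phi_\sigma(\cdot-\mu)$. Let $g=\phi(\cdot-\mu_0)$ and $g_\mu=(1-\vartheta)g+\vartheta\phi_\sigma(\cdot-\mu)$. By convexity, the squared Hellinger distance between that density and $g_\mu$ is $O(w^2)=o(1/k)$. So the $k$-fold products differ by $o(1)$ in total variation.

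Next, $\phi_\sigma(y-\mu)\phi_\sigma(y-\mu')=\phi_{\sqrt2\sigma}(\mu-\mu')\,\phi_{\sigma/\sqrt2}\big(y-\frac{\mu+\mu'}2\big)$. For $\mu,\mu'\in[\mu_0,\mu_0+w]$ and large $n$, this gives
$$\int\frac{g_\mu g_{\mu'}}{g}\le1+\vartheta^2\int\frac{\phi_\sigma(y-\mu)\phi_\sigma(y-\mu')}{g(y)}\,dy\le1+\frac{\vartheta^2}{\sigma}e^{-(\mu-\mu')^2/(4\sigma^2)}.$$
Let $\mu'$ be an independent copy of $\mu$, and split according to whether $|\mu-\mu'|\le\sigma\log k$. Then
$$1+\chi^2\big(E_\mu\, g_\mu^{\otimes k},\,g^{\otimes k}\big)\le E\exp\Big(\tfrac15\log k\cdot e^{-(\mu-\mu')^2/(4\sigma^2)}\Big)\le\frac{2\sigma\log k}{w}\,k^{1/5}+1+o(1)=1+o(1).$$
Thus the mixture of our alternatives is within $o(1)$ in total variation of the homoscedastic alternative with amplitude $\mu_0$ on a random block. For that alternative, $\log\Lambda_j$ has mean $L-L^{2/3}$ and twice this variance. So (10) applies with $x\sim L^{2/3}$ and bounds the average power by $\alpha+o(1)$. $\square$

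## F Proof of Theorem 4

Fix a set $Q$ that contains no signal. A sum $X$ of independent indicators satisfies
$$P\big(|\sqrt X-\sqrt{EX}|\ge x\big)\le2e^{-x^2}.$$
This follows from Chernoff's bound and the inequality $v\log(v/v_0)-v+v_0\ge(\sqrt v-\sqrt{v_0})^2$.

Cut the line into $|Q|$ intervals, each with expected count 1. There are at most $n^2$ unions of consecutive pieces. Every interval lies between two such unions, the smaller possibly empty, whose expected counts differ from its own by at most 2. Hence, with probability at least $1-\alpha/(4n)$,
$$\big|\sqrt{N_Q(A)}-\sqrt{EN_Q(A)}\big|\le z\qquad\text{for all intervals }A. \tag{20}$$
On this event $\hat\beta_Q\ge\beta$, by symmetry of the errors.

**The level.** Each window is disjoint from its set $Q$. Condition on the data in $Q$ and suppose $\beta\le\hat\beta_Q<\infty$. By unimodality, the signs of the $Y_i-\hat\beta_Q$ have nonpositive means given their magnitudes. The bound in Appendix C therefore applies to each window. The total error probability is at most $\alpha/2+2\cdot\alpha/(4n)\le\alpha$.

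**The power.** If $J\subset I$ and $|I|\le n/4$, then the set $Q$ assigned to $J$ is disjoint from $I$. Choose $t\in(0,1)$ with $(1-t)^5(1+\epsilon)\ge1+\epsilon/2$. We show that (20) implies $\hat\beta_Q\le\beta+t\mu$.

Let $v\ge t\mu$. By Lemma 1(ii), $K_Q(v)\ge\frac12t^5K_Q(\mu)$. Apply Lemma 2 to $Q$ with amplitude $v$, with $\nu=v$, and with a fixed $m$ for which $C\eta\le1/2$. Take $\ell$ and $h$ of order $\log n$, large enough that $q^{-\ell}\le\eta/n$ and $q^h\ge n$. Together with Lemma 1(iii), this gives $O(\log n)$ bins with $\sum\Psi_B\ge K_Q(v)/2-2$. By (5), one of them satisfies
$$\big(\sqrt{a_B}-\sqrt{b_B}\big)^2\ge\frac{c\,(K_Q(v)-4)}{\log n}>16z^2,$$
provided $C_\epsilon$ is large enough. Here $a_B=EN_Q(\beta+v-B)$ and $b_B=EN_Q(\beta+v+B)$. By (20), the value $\beta+v$ violates the constraint in the definition of $\hat\beta_Q$.

Now condition on the data in $Q$. On the event (20), the centered observations on $J$ follow model (1) with an amplitude $\mu'\in[(1-t)\mu,\mu]$. Lemma 1(ii) gives $K_J(\mu')\ge(1-t)^5K_J(\mu)$. Since $\Psi(F(0),F(2\mu'))\le\Psi(F(0),F(2\mu))$, it also gives $\Delta_J(\mu')\le\Delta_J(\mu)+C_\epsilon$. After enlarging $C_\epsilon$, condition (4) for $(\mu,\epsilon,\alpha)$ therefore implies (4) for $(\mu',\epsilon/2,\alpha/2)$. Theorem 2(b) applies, and (20) fails with probability at most $1/n\le1/K_J$. $\square$
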